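\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Learning from Noisy Data with Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a function in a compact model class $K$ from $m$ arbitrary linear observations that carry Gaussian noise. Binev, Bonito, DeVore and Petrova proved that a penalized fit of the data is near optimal when the noise is absent or deterministic, and left the stochastic case open. In that case, least squares over $K$ can miss the minimax error by a power of $m$. We show that a suitable \emph{convex} penalty removes this defect. For every convex $K$, the error of the resulting least squares fit in the empirical norm is at most $12$ times the minimax error. For every compact $K$, convex or not, the same construction is within a factor $2$ of the best nonexpansive procedure and attains every nonparametric power rate that any procedure attains. A sharp oracle inequality shows that one convex penalty can serve countably many classes at once. When $K$ is a unit ball and the error is measured in an arbitrary norm, the loss is at most a factor of order $\log m$. The penalty comes from the optimal transport map that carries the distribution of the data to the distribution of the noise. We also bound the amount of over-parameterization needed and treat subgaussian noise.
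\end{abstract}

\section{Introduction}

A function $f$ can be learned from finitely many observations only if something is known about it in advance. This knowledge is expressed by membership in a compact subset $K$ of a Banach space $X$, the \emph{model class}. The observations are the values $\lambda(f)=(\lambda_1(f),\dots,\lambda_m(f))$ of linear functionals that are defined on a linear space containing $K$ and are continuous on $K$. They are fixed and otherwise arbitrary. Point values at scattered sites are the main example.

Binev, Bonito, DeVore and Petrova \cite{BBDP} studied exact data and data with bounded deterministic errors. They showed that one comes within any factor $C>2$ of the smallest possible error by minimizing a data misfit plus a penalty over a rich enough set with finitely many parameters. They set random noise aside as a problem calling for new ideas \cite[\S5]{BBDP}. That problem is our subject.

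\subsection{Dependence on noise}

Throughout, $\xi$ is a standard Gaussian vector in $\R^m$, $\sigma>0$ is known, and the data are
\begin{equation}\label{data}
y=\lambda(f)+\sigma\xi,\qquad f\in K.
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|V\|_2:=(\E|V|^2)^{1/2}$ for a random vector $V$, and $W:=\lambda(K)$ for the compact set of noiseless data vectors.

Until \S\ref{S:X}, the error of an approximation $\hat f$ is measured by $|\lambda(f-\hat f)|$, which is $\sqrt m$ times the usual empirical norm. A procedure is then described by the Borel map $Q$ that sends $y$ to the fitted values. Its error and the \emph{minimax error} are
\begin{equation}\label{risk}
\cE(Q):=\sup_{z\in W}\|Q(z+\sigma\xi)-z\|_2,\qquad \cR(\sigma):=\inf_Q\cE(Q).
\end{equation}
The number $\cR(\sigma)$ replaces the Chebyshev radius of \cite{BBDP} as the benchmark. A procedure is \emph{near optimal with constant $C$} if $\cE(Q)\le C\cR(\sigma)$.

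\subsection{Penalization of the learning problem}

The procedures we study are
\begin{equation}\label{pls}
\hat f\in\argmin_g\Big(\tfrac12|y-\lambda(g)|^2+\pen(g)\Big),
\end{equation}
where $\pen$ is convex, does not depend on $y$, and may take the value $+\infty$. Tikhonov regularization, the LASSO, total variation denoising and least squares over a convex set all have this form.

Convexity is a real restriction, because it forces stability. A minimizer satisfies
\[
\ip{y-\lambda(\hat f)}{\lambda(g-\hat f)}\le\pen(g)-\pen(\hat f)\qquad\text{for all }g.
\]
Adding these inequalities for two data vectors $y,y'$ with minimizers $\hat f,\hat f'$ gives
\begin{equation}\label{nonexp}
|\lambda(\hat f)-\lambda(\hat f')|\le|y-y'|.
\end{equation}
Thus the fitted values are a \emph{nonexpansive} function of the data. Moreover, the obvious penalty fails. There are symmetric convex classes for which least squares over $K$ has error at least $cm^{1/4}\cR(\sigma)$; see \cite[\S1.1]{JN2}. We therefore ask:

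\medskip
\noindent{\bf For which model classes is some convex penalty near optimal under random noise, and how is such a penalty obtained?}
\medskip

\noindent One construction gives the following answers.
\begin{enumerate}
\item[(a)] For every convex $K$, some convex penalty is near optimal with constant $12$. The constant is $4$ if $K=-K$ (Theorem \ref{T:convex}).
\item[(b)] For every compact $K$, the best error of convex penalties and the best error of all nonexpansive procedures both lie between $\tau/2$ and $\tau$, where $\tau$ is defined by optimal transport (Theorem \ref{T:char}).
\item[(c)] For every compact $K$, if $\cR(s)\le Ms^\alpha$ for $s\ge\sigma$ with $0\le\alpha<1$, then a convex penalty has error at most $(1-\alpha)^{-1/2}M\sigma^\alpha$ (Theorem \ref{T:general}). The minimax error here is that of $K$ itself, however large its convex hull may be. There is also a sharp oracle inequality that needs no model class (Theorem \ref{T:oracle}).
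\item[(d)] If $K=-K$ is convex, a convex penalty is within a factor $O(\log m)$ of the minimax error in the norm of $X$, whatever that norm is (Theorem \ref{T:X}).
\end{enumerate}

To describe the construction, put a probability measure on $W$, so that the data acquire a distribution. Transport this distribution optimally onto that of the noise, and subtract the transported point from $y$. We will see that what remains is the vector of fitted values for a convex penalty.

\subsection{Outline of the paper}

Section \ref{S:bayes} analyzes this construction for a given measure and explains how to choose the measure. Results (a)--(c) are proved in \S\ref{S:main}, and (d) in \S\ref{S:X}. Discretization and other kinds of noise are treated in \S\ref{S:variants}, and examples are given in \S\ref{S:examples}.

Here is how these results relate to earlier work. The failure of constrained least squares is studied in \cite{BM,Cha,PN}. Neykov \cite{Ney} determined $\cR(\sigma)$ for convex sets, up to constants, in terms of local entropy; his estimator searches through a hierarchy of packings. Convex programs are known to be near optimal for a single linear functional \cite{Don} and, up to logarithms, for classes with special structure \cite{JN1,JN2}. The estimators of \cite{JN2} replace the Euclidean misfit by another norm. For Besov classes and data on a grid, \cite{DNPPS} obtains the minimax rates at all noise levels by thresholding. To our knowledge, it was not known that every convex class admits a near optimal convex penalty, or even a near optimal nonexpansive procedure.

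Entropy bounds and oracle inequalities like those in (c) are known for mixtures and for $Q$-aggregation \cite{YB,LB,DRZ}. Gribonval \cite{Gri} showed that posterior means are penalized least squares estimators. In all these cases the penalty, when there is one, is in general not convex. Best convex regularizers are studied for a likelihood criterion in \cite{LOSC}, and asymptotically for symmetric penalties in \cite{CM}.

Optimal transport onto the law of the \emph{signal} has been used for denoising \cite{GS}. In one dimension, matching residuals to Gaussian quantiles is close to the idea behind SLOPE \cite{SLOPE}. Our proofs rest on Caffarelli's contraction theorem \cite{Caf}. The integration by parts in Lemma \ref{L:stein} is in the spirit of the five gradients inequality \cite{DMSV}, and the comparison of a trace with a log-determinant is borrowed from proofs of Talagrand's transport inequality \cite{Tal}.

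\section{Learning in a Bayesian setting}\label{S:bayes}

Replacing $\lambda$ by $\lambda/\sigma$ reduces every statement to the case $\sigma=1$. We take $\sigma=1$ in this section and in all later proofs.

Let $\pi$ be a compactly supported probability measure on $\R^m$. Let $Z$ have law $\pi$ and be independent of $\xi$, and put $Y:=Z+\xi$. We denote by $\gamma$ the density of $\xi$ and by $\rho$ that of $Y$. Then $\rho$ is smooth and positive, and differentiation gives
\[
-\nabla^2\log\rho(y)=\Id-\mathrm{Cov}(Z\mid Y=y)\preceq\Id .
\]
Hence the following known theorem applies to $\rho$.

\begin{theorem}\label{T:OT}
Let $\rho$ be a smooth positive probability density on $\R^m$ with finite second moment.
\begin{enumerate}
\item[(i)] There is a convex function $\varphi$ whose gradient $S=\nabla\varphi$ pushes $\rho$ forward to $\gamma$. The map $S$ is unique almost everywhere {\rm\cite{Bre,McC}}.
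\item[(ii)] The map $S$ is a smooth diffeomorphism of $\R^m$ {\rm\cite{CF}}.
\item[(iii)] If $-\nabla^2\log\rho\preceq\Id$, then $S$ is nonexpansive {\rm(\cite{Caf}; see \cite{CP} for this form)}.
\end{enumerate}
\end{theorem}

We write $A(y):=\nabla^2\varphi(y)$, so that $0\prec A\preceq\Id$, and define
\begin{equation}\label{defP}
P_\pi(y):=y-S(y),\qquad \tau(\pi):=\|P_\pi(Y)-Z\|_2 .
\end{equation}
The residual $\xi':=S(Y)$ is a standard Gaussian vector, and
\begin{equation}\label{twog}
P_\pi(Y)-Z=\xi-\xi'.
\end{equation}
The next lemma, a standard fact of convex analysis, shows that $P_\pi$ is produced by a convex penalty.

\begin{lemma}\label{L:prox}
Let $\varphi:\R^m\to\R$ be convex with nonexpansive gradient. Then
\begin{equation}\label{defp}
p(v):=\sup_{a\in\R^m}\big(\varphi(v+a)-\tfrac12|a|^2\big)
\end{equation}
is convex and lower semicontinuous, and the unique minimizer of $\frac12|y-v|^2+p(v)$ is $v=y-\nabla\varphi(y)$.
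\end{lemma}

\begin{proof}
The function $p$ is a supremum of continuous convex functions. The function $F:=\frac12|\cdot|^2-\varphi$ has a monotone gradient and so is convex. Its Legendre transform is $F^*=p+\frac12|\cdot|^2$. Up to a constant we are minimizing $F^*(v)-\ip yv$, whose only minimizer is $\nabla F(y)$.
\end{proof}

We write $p_\pi$ for the function \eqref{defp} associated with $\pi$. By \eqref{nonexp}, the map $P_\pi$ is nonexpansive.

\subsection{A preliminary result}

The data can be viewed as a function of either of the Gaussian vectors $\xi$ and $\xi'$. We integrate by parts in both and compare.

\begin{lemma}\label{L:stein}
For every Lipschitz map $u:\R^m\to\R^m$,
\begin{equation}\label{stein}
\E\ip{u(Y)}{Z-P_\pi(Y)}=\E\tr\big[Du(Y)\,(A(Y)^{-1}-\Id)\big].
\end{equation}
\end{lemma}

\begin{proof}
Gaussian integration by parts with $Z$ fixed gives
\begin{equation}\label{stein1}
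\E\ip{u(Y)}\xi=\E\tr Du(Y).
\end{equation}
Next let $\chi_k(x):=\chi(x/k)$, where $0\le\chi\le1$ is smooth, has compact support and equals $1$ near $0$. If $v$ is a locally Lipschitz field with $\|v(\xi')\|_2<\infty$, then
\[
\E[\chi_k(\xi')\dv v(\xi')]=\E\big[\chi_k(\xi')\ip{v(\xi')}{\xi'}-\ip{\nabla\chi_k(\xi')}{v(\xi')}\big]\longrightarrow\E\ip{v(\xi')}{\xi'}.
\]
For $v=S^{-1}$ we have $v(\xi')=Y$ and $\dv v(\xi')=\tr A(Y)^{-1}>0$. Fatou's lemma shows that this trace is integrable. For $v=u\circ S^{-1}$ we have $\dv v(\xi')=\tr[Du(Y)A(Y)^{-1}]$ almost surely, which is at most $\mathrm{Lip}(u)\tr A(Y)^{-1}$ in absolute value. Dominated convergence gives
\[
\E\ip{u(Y)}{\xi'}=\E\tr[Du(Y)A(Y)^{-1}].
\]
Subtract \eqref{stein1} and use \eqref{twog}.
\end{proof}

\subsection{The behavior of $P_\pi$}

We write $I(\cdot\,;\cdot)$ for mutual information, with natural logarithms.

\begin{theorem}\label{T:bayes}
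For every compactly supported probability measure $\pi$ the following hold.
\begin{enumerate}
\item[(i)] All values of $P_\pi$ lie in the convex hull of the support of $\pi$.
\item[(ii)] Every nonexpansive $Q:\R^m\to\R^m$ satisfies
\[
\|Q(Y)-P_\pi(Y)\|_2\le\|Q(Y)-Z\|_2,\qquad\text{and hence}\qquad \tau(\pi)\le2\|Q(Y)-Z\|_2 .
\]
\item[(iii)] $\tau(\pi)^2=2\,\E\tr(\Id-A(Y))\le 2I(Z;Y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P=P_\pi$ and $A=A(Y)$.

(i) Let the half-space $\{v:\ip ev\le b\}$ contain the support of $\pi$. Choose a convex $C^2$ function $g\ge0$ with bounded Hessian that vanishes exactly on this half-space. Convexity and \eqref{stein}, with $u=\nabla g\circ P$, give
\[
\E g(Z)-\E g(P(Y))\ge\E\ip{u(Y)}{Z-P(Y)}=\E\tr\big[\nabla^2g(P(Y))\,(\Id-A)^2A^{-1}\big]\ge0,
\]
because a product of two positive semidefinite matrices has nonnegative trace. Since $g(Z)=0$, we get $g(P(Y))=0$ almost surely. As $P$ is continuous and $\rho>0$, every value of $P$ lies in the half-space.

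(ii) Let $u(y):=y-Q(y)$. The matrix $A^{-1}-\Id$ is positive semidefinite and $DQ$ has operator norm at most $1$, so the right side of \eqref{stein} is nonnegative. Since $\|\xi\|_2=\|\xi'\|_2$,
\[
\|Q(Y)-Z\|_2^2-\|Q(Y)-P(Y)\|_2^2=\|\xi-u(Y)\|_2^2-\|\xi'-u(Y)\|_2^2=2\,\E\ip{u(Y)}{\xi'-\xi}\ge0 .
\]
The second claim follows from the triangle inequality.

(iii) By \eqref{twog} and \eqref{stein1} with $u=S$,
\[
\tau(\pi)^2=2m-2\,\E\ip{S(Y)}\xi=2\,\E\tr(\Id-A).
\]
The inequality $1-a\le-\log a$ gives $\tr(\Id-A)\le-\log\det A$. The change of variables formula $\rho(y)=\gamma(S(y))\det A(y)$ gives
\[
-\E\log\det A=-\E\log\rho(Y)+\E\log\gamma(\xi')=I(Z;Y).\qedhere
\]
\end{proof}

\begin{remark}
By (ii) and \eqref{nonexp}, for any bounded random signal $Z$, the explicit penalty $p_\pi$ is within a factor $2$ of the best convex regularizer for denoising $Z$.
\end{remark}

\subsection{The choice of $\pi$}

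We pass from average to worst case errors by choosing a measure that is least favorable for its own map $P_\pi$.

\begin{lemma}\label{L:fix}
Let $T\subset\R^m$ be compact and nonempty. Let $\ell$ be continuous on $T\times\R^m\times\conv T$, with $|\ell(z,x,v)|\le C(1+|x|)$, and put $L_\pi(z):=\E\,\ell(z,\xi,P_\pi(z+\xi))$. Then some probability measure $\pi$ on $T$ satisfies
\[
\max_{z\in T}L_\pi(z)=\int L_\pi\,d\pi .
\]
\end{lemma}

\begin{proof}
The set $\mathcal M$ of probability measures on $T$ is convex, and is compact and metrizable in the weak topology. Let $\pi_k\to\pi$. The maps $P_{\pi_k}$ are nonexpansive with values in $\conv T$, so each subsequence has a further subsequence that converges locally uniformly to some $P$. The map $y\mapsto y-P(y)$ is then the gradient of a convex function, and it pushes $\pi*\gamma$ forward to $\gamma$. Uniqueness in Theorem \ref{T:OT} gives $P=P_\pi$. Thus $P_{\pi_k}\to P_\pi$ locally uniformly, and $L_{\pi_k}\to L_\pi$ in $C(T)$ by dominated convergence.

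Consequently $\Psi(\pi,\pi'):=\int L_\pi\,d(\pi'-\pi)$ is continuous in $\pi$, affine in $\pi'$, and zero on the diagonal. For such a function on a compact convex set, Ky Fan's inequality \cite{Fan} provides $\pi$ with $\Psi(\pi,\pi')\le0$ for all $\pi'$. Take $\pi'$ to be a point mass.
\end{proof}

\section{Near optimal learning through convex penalization}\label{S:main}

To a probability measure $\pi$ on $W$ we attach the \emph{transport penalty}
\begin{equation}\label{pen}
\pen_\pi(g):=\begin{cases}p_\pi(\lambda(g)),& g\in\conv K,\\ +\infty,&\text{otherwise.}\end{cases}
\end{equation}
It is convex. By Lemma \ref{L:prox} and Theorem \ref{T:bayes}(i), problem \eqref{pls} with this penalty has minimizers, and they are exactly the $\hat f\in\conv K$ with $\lambda(\hat f)=P_\pi(y)$. Our statements hold for every measurable choice of minimizer.

For general $\sigma$, the map $S$ carries the law of $Z+\sigma\xi$ to that of $\sigma\xi$. We set
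\begin{equation}\label{tau}
\tau:=\sup_\pi\tau(\pi)=\sup_\pi\big(2\sigma^2\,\E\tr(\Id-DS(Z+\sigma\xi))\big)^{1/2},
\end{equation}
where $\pi$ runs over the probability measures on $W$. This number determines what convex penalties can achieve on $K$.

\begin{theorem}\label{T:char}
For every compact $K$ there is a transport penalty with $\cE(P_\pi)\le\tau$. Every nonexpansive $Q$, and in particular every procedure \eqref{pls} with a convex penalty, has $\cE(Q)\ge\tau/2$.
\end{theorem}

\begin{proof}
Lemma \ref{L:fix} with $T=W$ and $\ell=|v-z|^2$ gives $\pi$ with $\cE(P_\pi)=\tau(\pi)$. Theorem \ref{T:bayes}(ii) gives $\tau(\pi')\le2\cE(Q)$ for every $\pi'$.
\end{proof}

It remains to compare $\tau$ with the minimax error.

\subsection{Convex model classes}

We recall two standard facts. Let $G$ be a bounded random vector and let $\xi$ be independent of $(G,U)$. Comparing the conditional law of $G+\xi$ with the Gaussian centered at $a(U)$, for any function $a$, gives
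\begin{equation}\label{chan}
I(G;G+\xi\mid U)\le\tfrac12\|G-a(U)\|_2^2 .
\end{equation}
If $G$ takes its values in a translate of $W$, then the optimality of conditional expectation gives
\begin{equation}\label{mmse}
\|G-\E[G\mid G+\xi]\|_2\le\cR(1).
\end{equation}
We also use a vector form of an inequality of Russo and Zou \cite{RZ}.

\begin{lemma}\label{L:info}
Let $H$ be a bounded random vector with $\E e^{\ip\theta H}\le e^{b+|\theta|^2/2}$ for all $\theta\in\R^m$. Then every random vector $U$ satisfies $\|\E[H\mid U]\|_2^2\le2I(H;U)+2b$.
\end{lemma}

\begin{proof}
Let $a(U):=\E[H\mid U]$ and $\Phi(H,U):=\ip{a(U)}H-\frac12|a(U)|^2$. Under the product of the laws of $H$ and $U$, the mean of $e^\Phi$ is at most $e^b$. The variational formula for relative entropy gives $\frac12\|a(U)\|_2^2=\E\Phi\le I(H;U)+b$.
\end{proof}

\begin{theorem}\label{T:convex}
If $K$ is convex, then $\tau\le12\,\cR(\sigma)$. Thus, with the penalty of Theorem \ref{T:char}, the minimizers of \eqref{pls} lie in $K$ and satisfy
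\[
\sup_{f\in K}\big(\E|\lambda(f-\hat f)|^2\big)^{1/2}\le12\,\cR(\sigma).
\]
If also $K=-K$, then $12$ can be replaced by $4$.
\end{theorem}

\begin{proof}
Fix $\pi$ and write $\cR=\cR(1)$. Both $Z$ and $V:=P_\pi(Y)$ take values in $W$. Put
\[
H:=\tfrac12(V-Z)=\tfrac12(\xi-\xi'),\qquad x:=\|H\|_2=\tfrac12\tau(\pi).
\]
By convexity of the exponential,
\begin{equation}\label{subg}
\E e^{\ip\theta H}\le\tfrac12\E e^{\ip\theta\xi}+\tfrac12\E e^{-\ip\theta{\xi'}}=e^{|\theta|^2/2}.
\end{equation}
We shall find observations that estimate $H$ well but carry little information about it. Lemma \ref{L:info} then forces $H$ to be small. Below, $\xi_1,\xi_2,\dots$ are standard Gaussian vectors, independent of one another and of all else.

Suppose first that $K=-K$. Then $H/\sqrt2\in W$. Let $U:=H/\sqrt2+\xi_1$. By \eqref{mmse}, $\|H-\E[H\mid U]\|_2^2\le2\cR^2$. By Lemma \ref{L:info} and \eqref{chan}, $\|\E[H\mid U]\|_2^2\le x^2/2$. Adding gives $x^2\le2\cR^2+x^2/2$, so $\tau(\pi)\le4\cR$.

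In general $H$ need not lie in a translate of $W$, and we attach it to a random base point. Write $J(G):=I(G;G+\xi_1)$, and let $\e>0$. Choose a $W$-valued random vector $G_0$, independent of $(Z,V)$, such that
\begin{equation}\label{cap}
J(G/2)\le J(G_0/2)+\e\qquad\text{for all $W$-valued }G .
\end{equation}
The vectors
\[
B:=\tfrac12G_0+\tfrac12Z,\qquad B':=\tfrac12G_0+\tfrac14Z+\tfrac14V=B+\tfrac12H
\]
lie in $W$. Let $U:=B+\xi_1$ and $U':=B'+\xi_2$. By \eqref{mmse}, the estimate $2(\E[B'\mid U']-\E[B\mid U])$ of $H$ has error at most $4\cR$. Therefore
\begin{equation}\label{est}
\|H-\E[H\mid U,U']\|_2\le4\cR .
\end{equation}

We now bound the information in $U$. Let $U_3:=\frac12B+\xi_3$ and $U_4:=\frac{\sqrt3}2B+\xi_4$. The combination $\frac12U_3+\frac{\sqrt3}2U_4$ equals $B$ plus an independent standard Gaussian vector. By convexity, $W/2$ lies in a translate of $W$, so \eqref{mmse} gives $\|B-\E[B\mid U_3]\|_2\le2\cR$. The chain rule, \eqref{chan} and \eqref{cap} yield
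\[
J(B)\le I(B;U_3)+I(B;U_4\mid U_3)\le J(B/2)+\tfrac38(2\cR)^2\le J(G_0/2)+\e+\tfrac32\cR^2 .
\]
On the other hand, since $G_0$ is independent of $(Z,V)$,
\[
J(B)=I(Z,V;U)+I(G_0;U\mid Z,V)=I(Z,V;U)+J(G_0/2).
\]
Hence $I(H;U)\le\frac32\cR^2+\e$.

For the additional information in $U'$, data processing and \eqref{chan} give
\[
I(H;U'\mid U)\le I(B';U'\mid U)\le\tfrac12\|B'-\E[B\mid U]\|_2^2\le\tfrac12(\cR+x/2)^2 .
\]
We apply Lemma \ref{L:info} to the pair $(U,U')$, add the square of \eqref{est}, and let $\e\to0$. This gives
\[
x^2\le16\cR^2+3\cR^2+(\cR+x/2)^2,\qquad\text{that is,}\qquad \tfrac34x^2-\cR x-20\cR^2\le0 .
\]
It follows that $x\le6\cR$, and so $\tau(\pi)\le12\cR$.
\end{proof}

\subsection{General model classes}

For a probability measure $\nu$ on $\R^m$, define the continuous function
\[
b_\nu(z):=-2\sigma^2\log\int e^{-|z-v|^2/(2\sigma^2)}\,d\nu(v).
\]

\begin{lemma}\label{L:mix}
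For all $\nu$ and all compactly supported $\pi$, we have $\tau(\pi)^2\le\int b_\nu\,d\pi$.
\end{lemma}

\begin{proof}
The relative entropy of the law of $z+\xi$ with respect to $\nu*\gamma$ is
\[
-\E\log\int e^{\ip\xi{v-z}-|v-z|^2/2}\,d\nu(v).
\]
The logarithm of the integral is convex in $\xi$, so by Jensen's inequality this is at most $b_\nu(z)/2$. The average of these relative entropies with respect to $\pi$ is at least $I(Z;Y)$. Now use Theorem \ref{T:bayes}(iii).
\end{proof}

Let $N_\e(W)$ be the least number of closed Euclidean balls of radius $\e$ that cover $W$.

\begin{theorem}\label{T:general}
For every compact $K$, the convex penalty of Theorem \ref{T:char} satisfies
\[
\cE(P_\pi)^2\le\tau^2\le\min\Big\{\int_0^1\cR(\sigma/\sqrt t)^2\,dt,\ \ \inf_{\e>0}\big(\e^2+2\sigma^2\log N_\e(W)\big)\Big\}.
\]
In particular, if $\cR(s)\le Ms^\alpha$ for all $s\ge\sigma$, with $0\le\alpha<1$, then $\cE(P_\pi)\le(1-\alpha)^{-1/2}M\sigma^\alpha$.
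\end{theorem}

\begin{proof}
The identity of Guo, Shamai and Verd\'u \cite{GSV} states that
\[
2I(Z;Z+\xi)=\int_0^1\big\|Z-\E[Z\mid Z+\xi/\sqrt t\,]\big\|_2^2\,dt .
\]
If $Z$ takes values in $W$, the integrand is at most $\cR(1/\sqrt t)^2$. Theorem \ref{T:bayes}(iii) then gives the first bound, and the last claim follows by integration. The second bound is Lemma \ref{L:mix} with $\nu$ uniform on the centers of an $\e$-cover.
\end{proof}

\subsection{Unknown model classes}

The bound of Lemma \ref{L:mix} can be made to hold at every point of $\R^m$ at once.

\begin{theorem}\label{T:oracle}
For every probability measure $\nu$ on $\R^m$ there is a convex function $p$ such that $P(y):=\argmin_v\big(\frac12|y-v|^2+p(v)\big)$ satisfies
\[
\E|P(z+\sigma\xi)-z|^2\le b_\nu(z),\qquad z\in\R^m .
\]
In particular, given points $z_1,z_2,\dots$ and weights $w_j>0$ with sum $1$, one convex penalty achieves
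\begin{equation}\label{oracle}
\E|P(z+\sigma\xi)-z|^2\le\inf_j\Big(|z-z_j|^2+2\sigma^2\log\frac1{w_j}\Big),\qquad z\in\R^m .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{L:fix} to the ball $T=\{|z|\le k\}$ with $\ell=|v-z|^2-b_\nu(z)$. By Lemma \ref{L:mix}, the resulting map $P_k$ satisfies the stated bound for $|z|\le k$. The maps $P_k$ are nonexpansive, so $|P_k(0)|\le b_\nu(0)^{1/2}+\sqrt m$. Hence a subsequence converges locally uniformly to a map $P$, which satisfies the bound for all $z$ by Fatou's lemma. The map $y\mapsto y-P(y)$ is a nonexpansive gradient of a convex function, so Lemma \ref{L:prox} provides $p$. For \eqref{oracle}, take $\nu=\sum_jw_j\delta_{z_j}$.
\end{proof}

\begin{remark}\label{R:many}
The map $P$ gives the fitted values of \eqref{pls} with $\pen(g)=p(\lambda(g))$ on any linear space large enough to interpolate all data. Given classes $K_1,K_2,\dots$ and numbers $\e_k>0$, spread the weight $1/(k(k+1))$ evenly over the centers of an $\e_k$-cover of $\lambda(K_k)$. Then a single convex penalty has squared error at most
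\[
\e_k^2+2\sigma^2\log N_{\e_k}(\lambda(K_k))+4\sigma^2\log(k+1)
\]
on $K_k$, for every $k$.
\end{remark}

\section{Recovery in the norm of $X$}\label{S:X}

We now measure the error away from the data. In this section $K$ is convex, so the minimizers for a transport penalty belong to $K$. For a strongly measurable procedure $y\mapsto\hat f(y)\in X$, let
\[
\cE_X(\hat f):=\sup_{f\in K}\big(\E\|f-\hat f\|_X^2\big)^{1/2},\qquad \cR_X(\sigma):=\inf_{\hat f}\cE_X(\hat f).
\]

\begin{remark}\label{R:L2}
For point values and $X=L_2$, one often has a sampling inequality
\[
a^{-1}\|f-g\|_X-r\le m^{-1/2}|\lambda(f-g)|\le a\|f-g\|_X+r,\qquad f,g\in K .
\]
Replacing an estimate by a nearest element of $K$ at most doubles its error, so $m^{-1/2}\cR(\sigma)\le2a\cR_X(\sigma)+r$. Theorem \ref{T:convex} then gives $\cE_X(\hat f)\le24a^2\cR_X(\sigma)+13ar$.
\end{remark}

The next theorem assumes no relation between $X$ and the data.

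\begin{theorem}\label{T:X}
Let $K=-K$ be convex and let $n:=\lceil\log_4m\rceil$. There is a transport penalty for which the minimizers of \eqref{pls} satisfy
\[
\cE_X(\hat f)\le16(n+1)\,\cR_X(\sigma).
\]
If $X$ is a Hilbert space, $n+1$ can be replaced by $\sqrt{n+1}$.
\end{theorem}

\begin{proof}
Write $\cR_X=\cR_X(1)$. The function
\[
\omega(u):=\max_{h\in K}\|h\|_X^2\,(1-|\lambda(h)-u|)_+
\]
is continuous, and $\omega(\lambda(h))\ge\|h\|_X^2$ for $h\in K$. Choose $\pi$ by Lemma \ref{L:fix} with $T=W$ and $\ell=\omega((v-z)/2)$. Since $(\hat f-f)/2\in K$, we have
\[
\cE_X(\hat f)^2\le4\,\E\,\omega(H),\qquad H:=\tfrac12(P_\pi(Y)-Z)\in W .
\]
Let $\e>0$. For each $u\in W$ there is $h\in K$ with $|\lambda(h)-u|<1$ and $\|h\|_X^2>\omega(u)-\e$. Both conditions are open in $u$, so $h=h(u)$ can be taken measurable with finitely many values. Put $h_0:=h(H)/2$. Then
\begin{equation}\label{h0}
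\cE_X(\hat f)^2\le16\,\E\|h_0\|_X^2+4\e .
\end{equation}
By \eqref{twog} and \eqref{subg}, the vector $Z_0:=\lambda(h_0)$ satisfies $\|Z_0\|_2\le(\sqrt m+1)/2\le\sqrt m$ and
\begin{equation}\label{subg2}
\E e^{\ip\theta{Z_0}}\le e^{|\theta|/2+|\theta|^2/8}\le e^{1/4+|\theta|^2/2}.
\end{equation}

With new independent standard Gaussian vectors $\xi_j$, define
\[
U_j:=\tfrac12Z_{j-1}+\xi_j,\qquad h_j:=\E[h_{j-1}\mid U_j]\in K,\qquad Z_j:=\lambda(h_j).
\]
Each $Z_j$ inherits \eqref{subg2} by Jensen's inequality. Lemma \ref{L:info} and \eqref{chan} give $\|Z_j\|_2^2\le\frac14\|Z_{j-1}\|_2^2+\frac12$. Hence $\|Z_n\|_2^2\le5/3$.

The vector $U_j$ is the noisy data of $h_{j-1}/2\in K$. If $\tilde f$ is any procedure, then $2\tilde f(U_j)$ is within $2\cE_X(\tilde f)$ of $h_{j-1}$ in root mean square. Conditioning on $U_j$ shows that it is equally close to $h_j$. Thus
\begin{equation}\label{steps}
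\E\|h_{j-1}-h_j\|_X^2\le16\cR_X^2 .
\end{equation}

Next let $h\in K$ with $|\lambda(h)|\le1$. The minimum of the densities of $\pm\lambda(h)+\xi$ has integral greater than $1/4$, and $\|g-h\|_X^2+\|g+h\|_X^2\ge2\|h\|_X^2$ for every $g\in X$. Hence $2\cR_X^2\ge\frac12\|h\|_X^2$. By scaling, $\|h\|_X\le2\cR_X\max(1,|\lambda(h)|)$ for all $h\in K$. In particular,
\[
\E\|h_n\|_X^2\le4\cR_X^2(1+5/3)\le16\cR_X^2 .
\]

So $h_0=h_n+\sum_{j=1}^n(h_{j-1}-h_j)$ is a sum of $n+1$ terms, each with root mean square at most $4\cR_X$. In a Hilbert space these terms are orthogonal. Indeed, $h_{j-1}-h_j$ has mean zero given $U_j,\xi_{j+1},\dots,\xi_n$, and these determine $h_j,\dots,h_n$. Both claims follow from \eqref{h0} as $\e\to0$.
\end{proof}

\section{Variants}\label{S:variants}

We return to a general compact $K$ and to the error \eqref{risk}.

\subsection{Discretization}

As in \cite{BBDP}, the minimization can be restricted to a set $\Sigma$ with finitely many parameters, provided $\Sigma$ is rich enough. Let $\pi$ be as in Theorem \ref{T:char}, write $p=p_\pi$, and define the convex function $p_\delta(v):=\min_{|u-v|\le\delta}p(u)$.

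\begin{theorem}\label{T:disc}
Let $\Sigma\subset\conv K$ be such that each point of $\conv W$ is within $\delta$ of $\lambda(g)$ for some $g\in\Sigma$. If $\hat f$ minimizes $\frac12|y-\lambda(g)|^2+p_\delta(\lambda(g))$ over $\Sigma$, then
\[
\sup_{f\in K}\|\lambda(f-\hat f)\|_2\le\tau+4(\delta\sigma\sqrt m)^{1/2}+4\delta .
\]
For convex $K$ and $0<\e\le1$, the procedure is therefore near optimal with constant $12+\e$ once $\delta\le\e^2\cR(\sigma)^2/(64\sigma\sqrt m)$.
\end{theorem}

\begin{proof}
Let $L(u):=\frac12|y-u|^2+p(u)$, $v:=P_\pi(y)$ and $r:=|y-v|$. Testing with $g\in\Sigma$ such that $|\lambda(g)-v|\le\delta$ shows that the minimum over $\Sigma$ is at most $L(v)+\delta r+\delta^2/2$.

Choose $u$ with $|u-\lambda(\hat f)|\le\delta$ and $p(u)=p_\delta(\lambda(\hat f))$, and put $d:=|u-v|$. We have $\frac12|y-u|^2\le\frac12|y-\lambda(\hat f)|^2+\delta|y-u|$ and $|y-u|\le r+d$. Strong convexity of $L$ gives
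\[
\tfrac12d^2\le L(u)-L(v)\le2\delta r+\delta d+\tfrac12\delta^2 .
\]
Hence $d\le2\sqrt{\delta r}+3\delta$ and $|\lambda(\hat f)-v|\le2\sqrt{\delta r}+4\delta$. By \eqref{tau}, $\tau\le\sqrt{2m}$, so $\E r\le\sqrt m+\tau\le4\sqrt m$. This proves the first claim. The second follows from Theorem \ref{T:convex} and $\cR(1)\le\sqrt m$.
\end{proof}

\begin{remark}
Let $\Sigma=\{g_1,\dots,g_N\}$, put $c_i:=p_\delta(\lambda(g_i))$, and discard the indices with $c_i=\infty$. The same proof applies to $\hat f=\sum_i\hat q_ig_i$, where $\hat q$ minimizes
\[
\tfrac12\Big|y-\sum_iq_i\lambda(g_i)\Big|^2+\sum_ic_iq_i\qquad\text{subject to}\quad q_i\ge0,\quad\sum_iq_i=1 .
\]
Indeed, $p_\delta(\sum_iq_i\lambda(g_i))\le\sum_ic_iq_i$, with equality at the vertices. Thus every convex class is learned near optimally by an over-parameterized weighted LASSO on a simplex.
\end{remark}

\subsection{Other kinds of noise}

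Write $\eta\prec\sigma\xi$ if $\E\Phi(\eta)\le\E\Phi(\sigma\xi)$ for every convex $\Phi:\R^m\to\R$. By \cite[Theorem 1.1]{vH}, there is an absolute constant $c$ such that $\eta\prec cs\,\xi$ whenever $\eta$ is centered and $\mathbb P(|\ip e\eta|>t)\le2e^{-t^2/(2s^2)}$ for all unit vectors $e$ and all $t\ge0$. The next theorem therefore covers subgaussian noise, with or without independent coordinates, together with the bounded errors of \cite{BBDP}.

\begin{theorem}\label{T:robust}
For every compact $K$ there is a transport penalty such that
\[
\|P_\pi(z+\eta+\zeta)-z\|_2\le3\tau+\|\zeta\|_2
\]
for all $z\in W$, all $\eta\prec\sigma\xi$ and all random vectors $\zeta$, which may depend on $\eta$.
\end{theorem}

\begin{proof}
Since $P=P_\pi$ is nonexpansive, we may take $\zeta=0$. Recall that $P=\nabla F$ with $F$ convex. The function $B_z(x):=F(z+x)-F(z)-\ip{P(z)}x$ is convex. The usual inequalities for convex functions with nonexpansive gradient read
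\[
\tfrac12|P(z+x)-P(z)|^2\le B_z(x)\le\ip{P(z+x)-P(z)}x .
\]
Put $r(z):=\|P(z+\xi)-z\|_2$ and $d(z):=(2\,\E\ip{P(z+\xi)}\xi)^{1/2}$. Then
\[
\|P(z+\eta)-P(z)\|_2^2\le2\,\E B_z(\eta)\le2\,\E B_z(\xi)\le d(z)^2,
\]
and the same bound holds with $\xi$ in place of $\eta$. Hence $\|P(z+\eta)-z\|_2\le r(z)+2d(z)$.

By \eqref{stein1} and Theorem \ref{T:bayes}(iii), $\int d(z)^2\,d\pi(z)=\int r(z)^2\,d\pi(z)=\tau(\pi)^2$. Lemma \ref{L:fix}, with $\ell=|v-z|^2+4\ip vx$, gives $\pi$ for which $r^2+2d^2\le3\tau^2$ on $W$. The Cauchy--Schwarz inequality yields $r+2d\le3\tau$.
\end{proof}

\section{Examples}\label{S:examples}

In the first two examples the data are point values at arbitrary distinct sites, and errors are given in the empirical norm $m^{-1/2}|\lambda(\cdot)|$.

\subsection{Point values of a smooth function}

Consider the balls of integer radius in the Besov spaces $B^s_\infty(L_p([0,1]^d))$, with $s$ and $p$ positive rationals and $s>d/p$. Those with $p<1$ are not convex. Each ball has $\e$-entropy at most $C\e^{-d/s}$ in the uniform norm \cite{ET}. Let $\sigma^2\le m$. By Remark \ref{R:many}, one convex penalty has error at most
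\[
C(\sigma^2/m)^{s/(2s+d)}
\]
on each of these balls, with $C$ depending on the ball but not on $\sigma$, $m$ or the sites. This is the noise term of the $L_2$ minimax rate in \cite{DNPPS}.

\subsection{Neural networks}

Let $K$ be the closed symmetric convex hull of the ReLU dictionary discussed in \cite{BBDP}. Theorem \ref{T:convex} gives near optimality with constant $4$ in every dimension, for all sites and all noise levels.

Now let $K$ be the nonconvex set of outputs of a network of any depth with parameters in $[-1,1]^n$. Suppose the map from parameters to outputs is $L$-Lipschitz from $\ell_\infty^n$ to the uniform norm. Then $K$ is covered by $(1+L/\e)^n$ uniform balls of radius $\e$. Theorem \ref{T:general}, with $\e^2=\sigma^2n/m$ in the empirical norm, gives a convex penalty with squared error at most
\[
\frac{\sigma^2n}m\Big(1+2\log\Big(1+\frac L\sigma\sqrt{\frac mn}\Big)\Big).
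\]

\subsection{Two points}

Convexity of $K$ cannot simply be dropped from Theorem \ref{T:convex}. Let $m=\sigma=1$ and $W=\{-a,a\}$, and let $\pi$ be uniform. The map $S$ is odd and increasing, so $\xi'$ has the sign of $Y$. Hence $|\xi-\xi'|\ge|\xi|$ whenever $|\xi|<a$ and $\xi Z<0$, and so $\liminf_{a\to\infty}\tau^2\ge1/2$. On the other hand, the sign test gives $\cR(1)^2\le4a^2\,\mathbb P(\xi>a)\to0$. By Theorem \ref{T:char}, no convex penalties are near optimal on these classes with a constant independent of $a$.

\section{Concluding remarks}

Under random noise, least squares with a convex penalty is near optimal in the empirical norm for every convex model class, and it attains the nonparametric power rates of every compact one. For an arbitrary class, its best possible error is the transport quantity \eqref{tau}, up to a factor $2$.

Like the results of \cite{BBDP}, ours say which optimization problem to solve and do not bound the cost of solving it. The penalty depends on $\sigma$ and $\lambda$, it involves an optimal transport problem in $\R^m$, and the measure $\pi$ comes from a fixed point argument. It would be useful to identify classes for which it can be approximated efficiently. We also do not know whether the logarithm in Theorem \ref{T:X} is necessary, or whether that theorem holds without symmetry.

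\begin{thebibliography}{99}\small
\bibitem{BBDP} P. Binev, A. Bonito, R. DeVore, G. Petrova, Optimal learning, \emph{Calcolo} 61 (2024); arXiv:2203.15994.
\bibitem{BM} L. Birg\'e, P. Massart, Rates of convergence for minimum contrast estimators, \emph{Probab. Theory Related Fields} 97 (1993).
\bibitem{SLOPE} M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. Cand\`es, SLOPE: adaptive variable selection via convex optimization, \emph{Ann. Appl. Stat.} 9 (2015).
\bibitem{Bre} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991).
\bibitem{Caf} L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, \emph{Comm. Math. Phys.} 214 (2000).
\bibitem{CM} M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, \emph{Ann. Statist.} 50 (2022).
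\bibitem{Cha} S. Chatterjee, A new perspective on least squares under convex constraint, \emph{Ann. Statist.} 42 (2014).
\bibitem{CP} S. Chewi, A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities, \emph{C. R. Math.} 361 (2023).
\bibitem{CF} D. Cordero-Erausquin, A. Figalli, Regularity of monotone transport maps between unbounded domains, \emph{Discrete Contin. Dyn. Syst.} 39 (2019).
\bibitem{DRZ} D. Dai, P. Rigollet, T. Zhang, Deviation optimal learning using greedy $Q$-aggregation, \emph{Ann. Statist.} 40 (2012).
\bibitem{DMSV} G. De Philippis, A. M\'esz\'aros, F. Santambrogio, B. Velichkov, BV estimates in optimal transportation and applications, \emph{Arch. Ration. Mech. Anal.} 219 (2016).
\bibitem{DNPPS} R. DeVore, R. Nowak, R. Parhi, G. Petrova, J. Siegel, Optimal recovery meets minimax estimation, arXiv:2502.17671.
\bibitem{Don} D. Donoho, Statistical estimation and optimal recovery, \emph{Ann. Statist.} 22 (1994).
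\bibitem{ET} D. Edmunds, H. Triebel, \emph{Function Spaces, Entropy Numbers, Differential Operators}, Cambridge University Press, 1996.
\bibitem{Fan} K. Fan, A minimax inequality and applications, in \emph{Inequalities III}, Academic Press, 1972.
\bibitem{GS} N. Garc\'ia Trillos, B. Sen, A new perspective on denoising based on optimal transport, \emph{Inf. Inference} 13 (2024).
\bibitem{Gri} R. Gribonval, Should penalized least squares regression be interpreted as maximum a posteriori estimation?, \emph{IEEE Trans. Signal Process.} 59 (2011).
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005).
\bibitem{vH} R. van Handel, On the subgaussian comparison theorem, arXiv:2512.18588.
\bibitem{JN1} A. Juditsky, A. Nemirovski, Near-optimality of linear recovery from indirect observations, arXiv:1704.00835.
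\bibitem{JN2} A. Juditsky, A. Nemirovski, On polyhedral estimation of signals via indirect observations, \emph{Electron. J. Stat.} 14 (2020); arXiv:1803.06446.
\bibitem{LOSC} O. Leong, E. O'Reilly, Y. S. Soh, V. Chandrasekaran, Optimal regularization for a data source, arXiv:2212.13597.
\bibitem{LB} G. Leung, A. Barron, Information theory and mixing least-squares regressions, \emph{IEEE Trans. Inform. Theory} 52 (2006).
\bibitem{McC} R. McCann, Existence and uniqueness of monotone measure-preserving maps, \emph{Duke Math. J.} 80 (1995).
\bibitem{Ney} M. Neykov, On the minimax rate of the Gaussian sequence model under bounded convex constraints, \emph{IEEE Trans. Inform. Theory} 69 (2023).
\bibitem{PN} A. Prasadan, M. Neykov, Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint, arXiv:2406.05911.
\bibitem{RZ} D. Russo, J. Zou, How much does your data exploration overfit? Controlling bias via information usage, \emph{IEEE Trans. Inform. Theory} 66 (2020).
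\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).
\bibitem{YB} Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, \emph{Ann. Statist.} 27 (1999).
\end{thebibliography}

\end{document}
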